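\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\IND}{\mathbf 1}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

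\begin{document}

\title[The strong approximate Shearer inequality]{A characterization of the strong approximate Shearer inequality for pair interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the spin systems with finite pair interactions that satisfy the strong approximate Shearer inequality of Caputo, Chen and Parisi, that is, block factorization of entropy uniformly in the external fields. For any number of sites and of spin values, the optimal constant $C$ satisfies
\[
\max\{R,\,1+L/8\}\le C\le e^{RL}.
\]
Here $L$ is, within a factor $2$, the largest operator norm of an Ising interaction obtained by restricting each spin to two values, and $R$ is the largest covariance eigenvalue of these Ising models over all fields. Thus a bound on the operator norm, the usual hypothesis of stochastic localization arguments, is necessary. Curie--Weiss models show that the linear lower bound and the exponent $RL$ are sharp up to constant factors. The proof rests on an exact inversion formula: the couplings of any Ising model are $-\pi^2/4$ times the off-diagonal entries of its inverse correlation matrix, averaged over independent arcsine magnetizations. The formula also shows that, for every Ising interaction $J$ on $n$ sites, the supremum over fields of the Glauber relaxation time is at least $n\exp(\lmax(J)/\pi^2)$.
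\end{abstract}

\maketitle

\section{Introduction}

Let $J$ be a symmetric $n\times n$ matrix with zero diagonal. The Ising model with interaction $J$ and external field $h\in\bbR^n$ is the probability measure
\begin{equation}\label{eq:ising}
\mu_{J,h}(x)\propto\exp\left(\tfrac12\scalar{x}{Jx}+\scalar{h}{x}\right),\qquad x\in\{-1,1\}^n .
\end{equation}
A Gibbs sampler repeatedly draws a block of sites from some distribution and resamples the spins in that block. The approximate Shearer inequality \cite{CP,BCCPSV} guarantees that every such sampler contracts relative entropy at a rate which is within a factor $C$ of the rate for independent spins. Caputo, Chen and Parisi \cite{CCP} call the inequality \emph{strong} when one constant works for all external fields. They prove it, with $C=(1-L)^{-1}$, whenever a diagonal matrix can be added to $J$ so as to bring the spectrum into an interval $[0,L]$ with $L<1$, and they obtain the same result for spins with $q$ values.

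Spectral conditions of this kind go back to Bauerschmidt and Bodineau \cite{BB}, and were developed for the Glauber dynamics in \cite{EKZ,AJKPV1,CE}. The norm of $J$ enters these arguments as the cost of removing the interaction by a Gaussian decomposition. It plays the same role in the recent transfer principles of Genovese, Mikulincer and Piana \cite{GMP}. By a different method, Guo and Pan \cite{GP} derived the approximate Shearer inequality from spectral independence \cite{ALO}, with no dependence on the degree. They assume a lower bound on the conditional marginals, which for the model \eqref{eq:ising} forces the sums $\sum_j|J_{ij}|$, and hence the norm of $J$, to be bounded. In all these results, then, control of the norm is an input. For the Glauber dynamics it is not always needed: Mikulincer and Sohn \cite{MS} proved optimal mixing, uniformly in $h$, for models with a diverging negative eigenvalue.

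Much less is known in the opposite direction. Factorization implies an upper bound on the covariance matrix; see \cite{AJKPV2} and \cite[Lemma 4.3]{CCP}. The threshold $L=1$ cannot be raised, because of the Curie--Weiss model, but this says nothing about any other given $J$. We therefore ask:
\begin{quote}
\emph{Which pair interactions satisfy the strong approximate Shearer inequality? In particular, is a bound on the operator norm a feature of the proofs, or a consequence of the inequality?}
\end{quote}

We show that it is a consequence. If the strong inequality holds for \eqref{eq:ising} with constant $C$, then $\|J\|\le 8(C-1)$, with no assumption on the signs or on the geometry of the couplings. Conversely, a bound on $\|J\|$ of any size, together with a covariance bound under all fields at the given temperature, implies the inequality. The optimal constant of a system with $q$ spin values is attained on one of its two-valued restrictions, so the characterization extends to all finite pair interactions, with constants that do not depend on $q$.

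The main tool is an identity. The naive mean field method for the inverse Ising problem approximates the couplings by minus the entries of the inverse covariance matrix \cite{KR,NZB}. We find that a normalized version of this rule becomes exact, for every $J$, once it is averaged over the fields that make the magnetizations independent arcsine variables. Averaging preserves matrix inequalities, so spectral information passes from the correlations to $J$ with no dependence on the dimension. To our knowledge neither the identity nor the necessity of a norm bound has been observed before.

We give two further applications. The first is a converse to the spectral condition of \cite{EKZ}: for every $J$, some field slows the Glauber dynamics down by a factor exponential in $\lmax(J)$. The second concerns Potts models on regular graphs of diverging degree. For these, the strong inequality holds with a bounded constant exactly when the spectrum of the interaction eventually stays in a compact subset of $(-\infty,1)$.

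Sufficiency is the easier half of the characterization. It is a variation on the stochastic localization argument of \cite{Eld,CE,CCP}, in the Gaussian channel form of \cite{EM}, with one added comparison between channels. The reduction to two values adapts the needle decomposition idea of \cite{EKZ,AJKPV1}; see also \cite{OP} for a reduction to binary inputs in a related problem. The lower bound on correlation matrices uses an averaging argument of Bradley \cite{Bra}.

\section{Setting and main results}

\subsection{Spin systems and their binary restrictions}
Let $n,q\ge2$ and $\Omega=[q]^n$. An \emph{interaction} $\phi$ is a family of functions $\phi_{i,j}:[q]^2\to\bbR$, $i,j\in[n]$, with $\phi_{i,j}(a,b)=\phi_{j,i}(b,a)$. Together with self potentials $\psi_i:[q]\to\bbR$, it defines the Gibbs measure
\begin{equation}\label{eq:gibbs}
\mu(\sigma)\propto\exp\Big(\sum_{i,j}\phi_{i,j}(\sigma_i,\sigma_j)+\sum_i\psi_i(\sigma_i)\Big).
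\end{equation}
All potentials are finite, so there are no hard constraints. As in \cite{CCP}, $\Gamma$ is the $qn\times qn$ matrix with blocks $\phi_{i,j}$. We call $\phi$ and $\phi'$ \emph{equivalent} if, for all $i\neq j$, the difference $\phi_{i,j}(a,b)-\phi'_{i,j}(a,b)$ is a function of $a$ plus a function of $b$. Equivalent interactions define the same family of measures as $\psi$ varies.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order of quadratic forms. An \emph{Ising interaction} is a symmetric matrix $J$ with zero diagonal. Let $\Cov[\mu_{J,h}]$ and $\Cor[\mu_{J,h}]$ be the covariance and correlation matrices of the spins under \eqref{eq:ising}, and set
\begin{align*}
L(J)&=\min\{\lmax(J+D):\ D\text{ diagonal},\ J+D\succeq0\},\\
R(J)&=\sup_{h\in\bbR^n}\lmax(\Cov[\mu_{J,h}]).
\end{align*}
If $0\preceq J+D\preceq\ell I$, then the entries of $D$ lie in $[0,\ell]$. Hence
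\begin{equation}\label{eq:Lnorm}
\|J\|\le L(J)\le\lmax(J)-\lmin(J)\le2\|J\|.
\end{equation}

A \emph{binary restriction} $\tau=(a_i,b_i)_{i\in[n]}$ is a choice of two distinct values at each site. Condition \eqref{eq:gibbs} on $\sigma_i\in\{a_i,b_i\}$ for all $i$, and identify $a_i$ with $+1$ and $b_i$ with $-1$. The result is an Ising model with interaction
\[
J^\tau_{ij}=\tfrac12\big[\phi_{i,j}(a_i,a_j)-\phi_{i,j}(a_i,b_j)-\phi_{i,j}(b_i,a_j)+\phi_{i,j}(b_i,b_j)\big],\qquad i\ne j,
\]
and every field $h$ arises from some $\psi$. We define
\[
L(\phi)=\max_\tau L(J^\tau),\qquad R(\phi)=\max_\tau R(J^\tau).
\]
For $q=2$, $R(\phi)$ is the constant $R$ of \cite{CCP} for a single component.

It is useful to write $J^\tau$ in matrix form. Let $v_i=({\rm e}_{a_i}-{\rm e}_{b_i})/\sqrt2\in\bbR^q$, and let $B_\tau$ be the $qn\times n$ matrix whose $i$-th column is $v_i$, placed in the $i$-th block. Then $B_\tau^{\top}B_\tau=I$, and
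\begin{equation}\label{eq:compress}
J^\tau_{ij}=\scalar{v_i}{\phi_{i,j}v_j}=(B_\tau^{\top}\Gamma B_\tau)_{ij},\qquad i\neq j.
\end{equation}

\subsection{Entropy factorizations and relaxation times}
For $f\ge0$ let $\Ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. We write $H(\cdot\,|\,\cdot)$ for relative entropy. For $A\subset[n]$, $\Ent_Af$ and $\Var_Af$ denote the entropy and the variance of $f$ conditionally on the spins outside $A$. If $\alpha$ is a probability vector on the subsets of $[n]$, we put $\gamma(\alpha)=\min_i\sum_{A\ni i}\alpha_A$.

\begin{definition}[\cite{CCP}]
The \emph{strong Shearer constant} $C(\phi)$ is the least $C$ such that
\begin{equation}\label{eq:shearer}
\gamma(\alpha)\Ent_\mu f\le C\sum_{A}\alpha_A\,\mu(\Ent_Af)
\end{equation}
for all $\alpha$, all $f\ge0$, and all self potentials in \eqref{eq:gibbs}. For the family \eqref{eq:ising} we write $C(J)$.
\end{definition}

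Always $C\ge1$, and Shearer's inequality says that product measures satisfy \eqref{eq:shearer} with $C=1$. By \cite[Theorem 2.2]{CCP}, $C(\phi)\le(1-\lmax(\Gamma))^{-1}$ whenever $\Gamma\succeq0$ and $\lmax(\Gamma)<1$. Taking $\phi_{i,j}(a,b)=\frac12(J+D)_{ij}\,ab$ with $a,b=\pm1$, this gives
\begin{equation}\label{eq:CCP}
C(J)\le(1-L(J))^{-1}\qquad\text{if }L(J)<1.
\end{equation}

We also need two variance inequalities. Let $P(J)$ and $T(J)$ be the least constants such that, for all $\mu=\mu_{J,h}$, all $S\subset[n]$ and all $g$,
\begin{align}
\Var_\mu g&\le P(J)\sum_i\mu(\Var_ig),\label{eq:P}\\
\Var_\mu g&\le\tfrac12T(J)\,\big[\mu(\Var_Sg)+\mu(\Var_{S^c}g)\big].\label{eq:T}
\end{align}
Thus $nP(J)$ is the supremum over fields of the relaxation time (inverse spectral gap) of the Glauber dynamics. Similarly, $T(J)$ is the supremum over $h$ and $S$ of the relaxation time of the sampler that updates $S$ or $S^c$ with probability $1/2$ each. The choices $g=x_1$ and $S=\emptyset$, and the expansion of \eqref{eq:shearer} at $f=1+\varepsilon g$, give
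\begin{equation}\label{eq:PTC}
1\le P(J)\le C(J),\qquad 2\le T(J)\le2C(J).
\end{equation}

\subsection{Main results}
Our first theorem answers the question of the introduction.

\begin{theorem}\label{th:main}
For all $n,q\ge2$ and every interaction $\phi$, one has $C(\phi)=\max_\tau C(J^\tau)$ and
\begin{equation}\label{eq:main}
\max\Big\{R(\phi),\ 1+\frac{L(\phi)}8\Big\}\le C(\phi)\le e^{R(\phi)L(\phi)}.
\end{equation}
In particular, $C$ is bounded on a family of interactions if and only if both $L$ and $R$ are bounded on it.
\end{theorem}

The bound $R\le C$ is contained in \cite[Lemma 4.3]{CCP}. The main point is the bound $L\le8(C-1)$. With \eqref{eq:CCP}, it shows that $L/8\le C-1\le L/(1-L)$ when $L<1$, so that $L$ measures the defect in Shearer's inequality up to a constant factor when $L\le1/2$. In terms of the matrix $\Gamma$ used in \cite{CCP}, the conclusion reads as follows.

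\begin{corollary}\label{cor:gamma}
Every interaction $\phi$ is equivalent to one whose matrix $\Gamma'$ is positive semidefinite and satisfies
\[
\lmax(\Gamma')\le(q-1)L(\phi)\le8(q-1)(C(\phi)-1).
\]
\end{corollary}

\begin{proof}
For each $\tau$ choose $K^\tau$ that agrees with $J^\tau$ off the diagonal and satisfies $0\preceq K^\tau\preceq L(\phi)I$. Let the pairs $(a_i,b_i)$ be independent and uniform. Then $\bbE[v_iv_i^\top]=\Pi/(q-1)$, where $\Pi$ is the orthogonal projection of $\bbR^q$ onto the vectors with zero sum. Put $\Gamma'=(q-1)^2\,\bbE[B_\tau K^\tau B_\tau^\top]$. By \eqref{eq:compress} and independence, its $(i,j)$ block is $\Pi\phi_{i,j}\Pi$ for $i\ne j$, so $\Gamma'$ is equivalent to $\Gamma$. Finally,
\[
0\preceq\Gamma'\preceq(q-1)^2L(\phi)\,\bbE[B_\tau B_\tau^\top]\preceq(q-1)L(\phi)I.\qedhere
\]
\end{proof}

The characterization can also be stated in terms of correlations alone. Spectral independence is an upper bound on the correlation matrix. The strong Shearer inequality amounts to a two-sided bound.

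\begin{corollary}\label{cor:kappa}
For an interaction $\phi$, let
\[
\kappa=\frac{\sup_{\tau,h}\lmax(\Cor[\mu_{J^\tau,h}])}{\inf_{\tau,h}\lmin(\Cor[\mu_{J^\tau,h}])}.
\]
Then $\sqrt{\kappa/2}\le C(\phi)\le\exp\big(\frac{\pi^2}4(\kappa-1)\big)$.
\end{corollary}

We turn to the identity behind these results. Fix $J$. For each $m\in(-1,1)^n$ there is a unique field $h$ such that $\mu_{J,h}$ has mean $m$. Write $\Cor_J(m)$ for the correlation matrix of that measure. The \emph{arcsine law} has density $1/(\pi\sqrt{1-t^2})$ on $(-1,1)$.

\begin{theorem}\label{th:inversion}
Let $J$ be any Ising interaction, and let $m_1,\dots,m_n$ be independent arcsine variables. Then $\Cor_J(m)^{-1}$ is a bounded function of $m$, and
\begin{equation}\label{eq:inversion}
J_{ij}=-\frac{\pi^2}4\,\bbE\big[(\Cor_J(m)^{-1})_{ij}\big],\qquad i\ne j.
\end{equation}
\end{theorem}

The formula gives lower bounds on relaxation times that hold for every Ising interaction, however frustrated.

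\begin{theorem}\label{th:relax}
For every Ising interaction $J$,
\[
P(J)\ge\exp\big(\lmax(J)/\pi^2\big),\qquad T(J)\ge1+\frac4{\pi^2}L(J).
\]
\end{theorem}

The first bound is sharp up to the constant in the exponent. Indeed, for two spins $R(J)\le2$ and $L(J)\le2\lmax(J)$, so that $P(J)\le e^{4\lmax(J)}$ by Theorem \ref{th:main}.

\subsection{Mean field systems}
Theorem \ref{th:relax} treats the two ends of the spectrum differently: the upper end costs an exponential factor, and the lower end a linear one. The following examples show that the difference is real, and that both sides of \eqref{eq:main} have the right form.

\begin{proposition}\label{prop:sharp}
\textup{(a)} Let $J_{ij}=\beta/n$ for $i\ne j$, with $n\ge3$ odd and $\beta\ge8$. Then $R(J)\le n$, $L(J)\le\beta$ and $C(J)\ge e^{\beta n/4}$.

\textup{(b)} Let $J_{ij}=-\beta/n$ for $i\neq j$, with $\beta\ge1$ fixed. As $n\to\infty$,
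\[
L(J)\to\beta,\qquad C(J)\le4\beta+o(1),\qquad P(J)\le2+o(1).
\]
\end{proposition}

The bound on $P$ in (b) is only included for comparison, as sharper Glauber estimates are proved in \cite{MS}. That paper also gives optimal Glauber mixing, in all fields, for the antiferromagnet on a random $\Delta$-regular graph with couplings a small multiple of $\Delta^{-1/2}$. By Theorem \ref{th:main}, the strong Shearer constant of that model is at least of order $\sqrt\Delta$.

When the individual couplings are weak, the constant $R$ can be removed from the characterization. The $q$-Potts model with coupling matrix $W$, symmetric and with zero diagonal, is given by $\phi_{i,j}(a,b)=W_{ij}\IND_{a=b}$. Put
\[
r(W)=\max_i\Big(\sum_jW_{ij}^2\Big)^{1/2}.
\]

\begin{theorem}\label{th:mf}
Let $\phi_k$ be a sequence of Potts interactions, with arbitrary numbers of sites and colors, whose coupling matrices satisfy $r(W_k)=o(1+\|W_k\|)$. Then $\sup_kC(\phi_k)<\infty$ if and only if
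\begin{equation}\label{eq:mf}
\limsup_{k\to\infty}\lmax(W_k)<1\qquad\text{and}\qquad\inf_k\lmin(W_k)>-\infty.
\end{equation}
\end{theorem}

If $W=\beta A(G)$, where $A(G)$ is the adjacency matrix of a $\Delta$-regular graph, then $r(W)=\|W\|/\sqrt\Delta$. The theorem therefore covers every sequence of regular graphs of diverging degree and every sequence of real parameters $\beta$. For instance, suppose that $\lmin(A(G))=o(\Delta)$. Then the antiferromagnetic Potts model has a bounded strong Shearer constant exactly when $|\beta|\Delta$ is bounded.

\begin{remark}
The restriction to pair interactions matters. The measure proportional to $\exp(\IND_{x=(1,\dots,1)}+\scalar hx)$ is a bounded perturbation of a product measure, so it satisfies \eqref{eq:shearer} with $C=e$ by the Holley--Stroock argument. Yet the matrix of mixed second differences of its Hamiltonian at $(1,\dots,1)$ has norm of order $n$.
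\end{remark}

\section{Proof of Theorem \ref{th:main}, Theorem \ref{th:inversion}, and Theorem \ref{th:relax}}

\subsection{Reduction to binary spins}
For fixed $f\ge0$ and $A\subset[n]$,
\begin{equation}\label{eq:concave}
\mu(\Ent_Af)=\mu(f\log f)-\sum_{\omega}\mu(f\IND_{\sigma_{A^c}=\omega})\log\frac{\mu(f\IND_{\sigma_{A^c}=\omega})}{\mu(\sigma_{A^c}=\omega)},
\end{equation}
where $\omega$ runs over the configurations outside $A$. The function $(u,w)\mapsto u\log(u/w)$ is jointly convex, and the ratios in \eqref{eq:concave} are at most $\max f$. Hence \eqref{eq:concave} is a concave and continuous function of the probability measure $\mu$; compare \cite[Lemma 3.5]{CCP}.

\begin{lemma}\label{lem:binary}
$C(\phi)=\max_\tau C(J^\tau)$.
\end{lemma}

\begin{proof}
Let $\cM$ be the set of probability measures proportional to
\[
\exp\Big(\sum_{i,j}\phi_{i,j}(\sigma_i,\sigma_j)\Big)\prod_iw_i(\sigma_i),
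\]
where each $w_i$ is nonnegative and not identically zero. These are limits of the measures \eqref{eq:gibbs}, so they satisfy \eqref{eq:shearer} with constant $C(\phi)$. They include all the measures $\mu_{J^\tau,h}$. Thus $C':=\max_\tau C(J^\tau)\le C(\phi)$.

For the converse, fix $f$ and $\alpha$. We prove \eqref{eq:shearer} with constant $C'$ for every $\mu\in\cM$, by induction on the sum of the sizes of the supports of the $w_i$. If every support has at most two points, then $\mu$ is a limit of measures $\mu_{J^\tau,h}$ for some $\tau$, and we are done.

Otherwise some $w_i$ has at least three points in its support. There is then a nonzero function $g$ on this support that satisfies the two linear equations
\[
\mu(g(\sigma_i))=0,\qquad\mu(f\,g(\sigma_i))=0.
\]
By the first equation, $g$ takes both signs. Let $t_\pm>0$ be maximal subject to $1\pm t_\pm g\ge0$, and put $\mu_\pm=(1\pm t_\pm g(\sigma_i))\mu$. Both measures belong to $\cM$ and have a smaller support at $i$. Moreover, $\mu$ is a convex combination of them, and $\mu_\pm(f)=\mu(f)$. On the segment from $\mu_-$ to $\mu_+$, the left side of \eqref{eq:shearer} is therefore affine, while the right side is concave. The inequality holds at the endpoints by induction, so it holds at $\mu$.
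\end{proof}

\subsection{Stochastic localization}
Removing the interaction as in \cite{CE,CCP} calls for covariance bounds at all the intermediate interactions $tJ$. We avoid them by a comparison with the isotropic localization process, which only changes the field.

\begin{lemma}\label{lem:upper}
$C(J)\le e^{R(J)L(J)}$.
\end{lemma}

\begin{proof}
Write $R=R(J)$, $L=L(J)$ and $\mu=\mu_{J,h}$. We may assume that $L>0$ and, by continuity, that $f>0$. Let $X\sim\mu$, and let $Z,Z'$ be standard Gaussian vectors, all three independent. For $M\succeq0$ put $Y_M=M^{1/2}X+Z$. The law of $X$ given $Y_M=y$ is
\[
\mu^{M,y}(x)\propto\mu(x)\exp\big(\scalar{M^{1/2}y}{x}-\tfrac12\scalar x{Mx}\big).
\]
With $\Psi(u)=u\log u$, define
\begin{equation}\label{eq:EM}
\cE(M)=\bbE\big[\Ent_{\mu^{M,Y_M}}f\big]=\mu(f\log f)-\bbE\,\Psi\big(\bbE[f(X)\,|\,Y_M]\big).
\end{equation}

Choose $K=J+D$, with $D$ diagonal, such that $0\preceq K\preceq LI$. Since $\scalar x{Dx}$ is constant, each $\mu^{K,y}$ is a product measure. Also $\mu=\bbE\,\mu^{K,Y_K}$. The concavity of \eqref{eq:concave} and Shearer's inequality give
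\begin{equation}\label{eq:up1}
\sum_A\alpha_A\,\mu(\Ent_Af)\ge\gamma(\alpha)\,\cE(K).
\end{equation}
Conditionally on $X$, the vector $(K/L)^{1/2}Y_{LI}+(I-K/L)^{1/2}Z'$ is Gaussian with mean $K^{1/2}X$ and covariance $I$. Thus $Y_K$ can be realized as a function of $Y_{LI}$ and of independent noise. Jensen's inequality in \eqref{eq:EM} yields
\begin{equation}\label{eq:up2}
\cE(K)\ge\cE(LI).
\end{equation}

It remains to show that $\cE(tI)\ge e^{-Rt}\Ent_\mu f$. This is the entropic stability estimate of \cite{CE}, whose proof we recall. Let $B_t$ be a standard Brownian motion in $\bbR^n$, and set
\[
U_t=\mu\big(fe^{\scalar{B_t}x-nt/2}\big),\qquad V_t=\mu\big(e^{\scalar{B_t}x-nt/2}\big).
\]
Let $\mu_t=\mu_{J,h+B_t}$ and $\nu_t=f\mu_t/\mu_t(f)$, and call their means $b_t$ and $a_t$ respectively. Then $dU_t=U_t\scalar{a_t}{dB_t}$ and $dV_t=V_t\scalar{b_t}{dB_t}$. The variable $V_t$ is the density of the law of $\sqrt t\,Y_{tI}$ with respect to the law of $B_t$, evaluated at $B_t$. Since $\mu_t(f)=U_t/V_t$, it follows that
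\[
\cE(tI)=\bbE\big[U_tH(\nu_t\,|\,\mu_t)\big]=\mu(f\log f)-\bbE\big[U_t\log(U_t/V_t)\big].
\]
It\^o's formula now gives $\frac d{dt}\cE(tI)=-\frac12\bbE[U_t|a_t-b_t|^2]$. Every linear tilt of $\mu_t$ has covariance at most $RI$, so $\log\mu_t(e^{\scalar v{x-b_t}})\le R|v|^2/2$ for all $v$. The variational principle for relative entropy implies
\[
H(\nu_t\,|\,\mu_t)\ge\sup_v\Big\{\scalar v{a_t-b_t}-\frac R2|v|^2\Big\}=\frac{|a_t-b_t|^2}{2R}.
\]
Hence $\frac d{dt}\cE(tI)\ge-R\,\cE(tI)$. As $\cE(0)=\Ent_\mu f$, the lemma follows from \eqref{eq:up1} and \eqref{eq:up2}.
\end{proof}

\subsection{The inversion formula}
Define
\[
\Phi(h)=\log\sum_xe^{\frac12\scalar x{Jx}+\scalar hx},\qquad\Lambda(m)=\sup_{h\in\bbR^n}\{\scalar hm-\Phi(h)\}.
\]
We use the following standard facts about exponential families; see \cite[Chapter 3]{WJ}. The map $\nabla\Phi$, which sends $h$ to the mean of $\mu_{J,h}$, is a diffeomorphism from $\bbR^n$ onto $(-1,1)^n$. Its inverse is $\nabla\Lambda$, so the Hessian of $\Lambda$ is the inverse covariance matrix. Since $\Var x_i=1-m_i^2$, this means that
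\begin{equation}\label{eq:hess}
(\Cor_J(m)^{-1})_{ij}=\sqrt{1-m_i^2}\,\sqrt{1-m_j^2}\;\partial_i\partial_j\Lambda(m).
\end{equation}
The function $\Lambda$ is convex and lower semicontinuous. It is finite on the closed cube, because $\Phi(h)-\sum_i|h_i|$ is bounded. As the cube is a polytope, $\Lambda$ is continuous on $[-1,1]^n$; see \cite[Theorem 10.2]{Roc}.

Fix a site $i$. Let $\Phi_i$ and $\Lambda_i$ be the same functions for the model with site $i$ deleted, and let $J_i=(J_{ik})_{k\ne i}$. Write $m=(t,m')$ and $h=(h_i,h')$, where $t=m_i$. Put
\[
p=\tfrac12(1+t),\qquad\eta(t)=-p\log p-(1-p)\log(1-p).
\]

\begin{lemma}\label{lem:face}
For all $(t,m')\in[-1,1]^n$,
\begin{equation}\label{eq:cavity}
\Lambda(t,m')=-\eta(t)+\sup_{h'}\big\{\scalar{h'}{m'}-p\,\Phi_i(h'+J_i)-(1-p)\Phi_i(h'-J_i)\big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:face}
\Lambda(t,m')=\Lambda_i(m')-t\scalar{J_i}{m'}\qquad\text{for }t=\pm1.
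\end{equation}
\end{lemma}

\begin{proof}
Summing over $x_i$ gives $\Phi(h)=\log(e^{h_i+u_+}+e^{-h_i+u_-})$, where $u_\pm=\Phi_i(h'\pm J_i)$. With $z=h_i+\frac12(u_+-u_-)$, we have
\[
th_i-\Phi(h)=tz-\log(2\cosh z)-pu_+-(1-p)u_-.
\]
Since $\sup_z\{tz-\log(2\cosh z)\}=-\eta(t)$, we obtain \eqref{eq:cavity}. For $t=\pm1$, the substitution $h'\mapsto h'-tJ_i$ gives \eqref{eq:face}.
\end{proof}

The identity \eqref{eq:face} says that a frozen spin acts on the others as an external field. This is where the pair structure of the interaction is used.

\begin{proof}[Proof of Theorem \ref{th:inversion}]
There is a constant $c=c(J)$ such that the density of $\mu_{J,h}$ with respect to the product measure $\mu_{0,h}$ lies in $[c^{-1},c]$ for all $h$. Variances under the two measures then agree within a factor $c$. This gives $\Cor_J(m)\succeq c^{-2}I$, which proves boundedness.

Fix $i\ne j$ and the values $m''=(m_k)_{k\ne i,j}\in(-1,1)^{n-2}$. Let $\ell(s,t)$ be the value of $\Lambda$ at $m_i=s$, $m_j=t$. Applying \eqref{eq:face} twice, we find that for $s,t\in\{-1,1\}$,
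\[
\ell(s,t)=\Lambda_{ij}(m'')-s\sum_{k\ne i,j}J_{ik}m_k-t\sum_{k\ne i,j}J_{jk}m_k-st\,J_{ij},
\]
where $\Lambda_{ij}$ refers to the model with both sites deleted, and is zero if $n=2$. Consequently, whatever the value of $m''$,
\[
\ell(1,1)-\ell(1,-1)-\ell(-1,1)+\ell(-1,-1)=-4J_{ij}.
\]
The arcsine densities cancel the square roots in \eqref{eq:hess}. By dominated convergence and the continuity of $\Lambda$ on the closed cube,
\[
\bbE\big[(\Cor_J(m)^{-1})_{ij}\,\big|\,m''\big]
=\frac1{\pi^2}\lim_{u\uparrow1}\int_{-u}^u\int_{-u}^u\partial_s\partial_t\ell(s,t)\,ds\,dt=-\frac4{\pi^2}J_{ij}.
\]
Averaging over $m''$ gives \eqref{eq:inversion}.
\end{proof}

\begin{corollary}\label{cor:ab}
If $0<a\le b$ and $aI\preceq\Cor[\mu_{J,h}]\preceq bI$ for all $h$, then $L(J)\le\frac{\pi^2}4(a^{-1}-b^{-1})$ and $R(J)\le b$.
\end{corollary}

\begin{proof}
The matrix $\frac{\pi^2}4\big(a^{-1}I-\bbE[\Cor_J(m)^{-1}]\big)$ agrees with $J$ off the diagonal, and its spectrum lies in $[0,\frac{\pi^2}4(a^{-1}-b^{-1})]$. The second claim holds because $\Var x_i\le1$.
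\end{proof}

\subsection{Correlation estimate}
By \eqref{eq:PTC} and Lemma \ref{lem:upper}, the constants $P=P(J)$ and $T=T(J)$ are finite. We test \eqref{eq:P} and \eqref{eq:T} on linear functions. The upper bound below is the argument of \cite{AJKPV2}, and the average over $S$ is taken from \cite{Bra}.

\begin{lemma}\label{lem:cor}
For all $h$, one has $(T-1)^{-1}I\preceq\Cor[\mu_{J,h}]\preceq PI$.
\end{lemma}

\begin{proof}
Let $\mu=\mu_{J,h}$, and let $\xi_i$ be the spin $x_i$ normalized to have mean $0$ and variance $1$. For $u\in\bbR^n$ put $g=\sum_iu_i\xi_i$, so that $\Var g=\scalar u{\Cor[\mu]u}$. Since $\mu(\Var_ig)\le u_i^2$, the upper bound follows from \eqref{eq:P}.

Let $g_S=\sum_{i\in S}u_i\xi_i$. We claim that
\begin{equation}\label{eq:split}
\Var g\ge\frac2T\,(\Var g_S+\Var g_{S^c}).
\end{equation}
If $g_S$ or $g_{S^c}$ vanishes, this holds because $T\ge2$. Otherwise, let $X$ and $Y$ be multiples of $g_S$ and $g_{S^c}$ with variance $1$, with signs chosen so that $\theta=\mu(XY)\ge0$. Since $Y$ only depends on the spins outside $S$,
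\[
\mu(\Var_S(X+Y))=\mu(\Var_S(X-\theta Y))\le\Var(X-\theta Y)=1-\theta^2.
\]
The same bound holds for $S^c$. Thus \eqref{eq:T}, applied to $X+Y$, gives $2(1+\theta)\le T(1-\theta^2)$, that is, $1-\theta\ge2/T$. As $2|\mu(g_Sg_{S^c})|\le\theta(\Var g_S+\Var g_{S^c})$, the claim \eqref{eq:split} follows.

Now let $S$ be uniformly random. Two distinct sites fall on the same side with probability $1/2$, so the mean of $\Var g_S+\Var g_{S^c}$ is $\frac12(\Var g+|u|^2)$. Averaging \eqref{eq:split} gives $(T-1)\Var g\ge|u|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:kappa}}
Lemma \ref{lem:cor} and Corollary \ref{cor:ab} show that every Ising interaction satisfies
\begin{equation}\label{eq:LPT}
R(J)\le P(J),\qquad L(J)\le\frac{\pi^2}4\Big(T(J)-1-\frac1{P(J)}\Big).
\end{equation}
Write $C=C(J)$. By \eqref{eq:PTC}, we obtain $R(J)\le C$ and
\[
L(J)\le\frac{\pi^2}4\Big(2C-1-\frac1C\Big)=\frac{\pi^2}4\Big(2+\frac1C\Big)(C-1)\le8(C-1).
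\]
Apply these bounds and Lemma \ref{lem:upper} to each $J^\tau$. Theorem \ref{th:main} then follows from Lemma \ref{lem:binary}.

For Corollary \ref{cor:kappa}, write $\kappa=b/a$, where $b$ is the supremum and $a$ the infimum in its definition. Lemmas \ref{lem:binary} and \ref{lem:cor} give $b\le C(\phi)$ and $a^{-1}\le2C(\phi)-1$, so $\kappa\le2C(\phi)^2$. Corollary \ref{cor:ab} gives $R(\phi)L(\phi)\le\frac{\pi^2}4(\kappa-1)$, and we conclude by \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{th:relax}}
The bound on $T(J)$ is contained in \eqref{eq:LPT}. For the bound on $P=P(J)$ we need to control the diagonal of the matrix
\[
G=\bbE[\Cor_J(m)^{-1}].
\]

\begin{lemma}\label{lem:diag}
For every $i$, one has $G_{ii}\le1+3\log P$.
\end{lemma}

\begin{proof}
We first show that, for all $h'\in\bbR^{n-1}$,
\begin{equation}\label{eq:bhat}
\tfrac12\Phi_i(h'+J_i)+\tfrac12\Phi_i(h'-J_i)-\Phi_i(h')\le\log P.
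\end{equation}
Choose $h_i$ so that $x_i$ has mean zero under $\mu=\mu_{J,(h_i,h')}$. Let $\mu^\pm$ be the law of the other spins given $x_i=\pm1$. This is the model with site $i$ deleted and with field $h'\pm J_i$. By \eqref{eq:P} with $g=x_i$,
\[
\frac1P\le\mu(\Var_ix_i)=\sum_y\frac{2\mu^+(y)\mu^-(y)}{\mu^+(y)+\mu^-(y)}\le\sum_y\sqrt{\mu^+(y)\mu^-(y)}.
\]
The logarithm of the last sum is minus the left side of \eqref{eq:bhat}, which proves that inequality.

Fix $m'\in(-1,1)^{n-1}$, let $h^0$ solve $\nabla\Phi_i(h^0)=m'$, and consider the smooth convex function $\chi(z)=\Phi_i(h^0+zJ_i)$. By \eqref{eq:bhat}, for every $z\in\bbR$,
\[
\int(1-|y-z|)_+\,\chi''(y)\,dy=\chi(z+1)+\chi(z-1)-2\chi(z)\le2\log P.
\]
The three tent functions centered at $z-1$, $z$ and $z+1$ add up to $1$ on $[z-1,z+1]$. So the integral of $\chi''$ over any interval of length $2$ is at most $6\log P$. Let $t\in[-1,1]$ and $p=(1+t)/2$. Since $p(1-t)=(1-p)(1+t)=(1-t^2)/2$, the linear terms cancel in Taylor's formula at $0$, and we get
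\begin{equation}\label{eq:gap}
\begin{split}
p\,\chi(1-t)+(1-p)\chi(-1-t)-\chi(0)&\le\frac{1-t^2}2\int_{-1-t}^{1-t}\chi''(y)\,dy\\
&\le3(1-t^2)\log P.
\end{split}
\end{equation}
Now take $h'=h^0-tJ_i$ in \eqref{eq:cavity}, and recall that $\Lambda_i(m')=\scalar{h^0}{m'}-\chi(0)$. With \eqref{eq:gap}, this gives
\[
w(t):=\Lambda_i(m')-t\scalar{J_i}{m'}-\Lambda(t,m')\le\eta(t)+3(1-t^2)\log P=:\bar w(t).
\]

Both $w$ and $\bar w$ are concave and continuous on $[-1,1]$, and smooth in the interior. Both vanish at $\pm1$; for $w$ this is \eqref{eq:face}. Any function $u$ with these properties has the Green representation
\[
u(t)=-\int_{-1}^1k(t,s)u''(s)\,ds,\qquad k(t,s)=\tfrac12(1+\min\{s,t\})(1-\max\{s,t\}),
\]
as follows from the formula on compact subintervals and monotone convergence. This also applies to $\sqrt{1-t^2}$, whose second derivative is $-(1-t^2)^{-3/2}$. The symmetry of $k$ and Tonelli's theorem then give
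\[
-\int_{-1}^1\sqrt{1-t^2}\,u''(t)\,dt=\int_{-1}^1\frac{u(t)}{(1-t^2)^{3/2}}\,dt.
\]
The left side is therefore monotone in $u$. Using \eqref{eq:hess} and $w\le\bar w$, we conclude that
\begin{align*}
\bbE\big[(\Cor_J(m)^{-1})_{ii}\,\big|\,m'\big]&=-\frac1\pi\int_{-1}^1\sqrt{1-t^2}\,w''(t)\,dt\\
&\le\frac1\pi\int_{-1}^1\sqrt{1-t^2}\,\Big(\frac1{1-t^2}+6\log P\Big)dt=1+3\log P.
\end{align*}
It remains to average over $m'$.
\end{proof}

By Theorem \ref{th:inversion}, $J=\frac{\pi^2}4(\diag(G_{ii})-G)$. By Lemma \ref{lem:cor}, $G\succeq P^{-1}I$. Lemma \ref{lem:diag} and the inequality $1-1/P\le\log P$ now give
\[
\lmax(J)\le\frac{\pi^2}4\Big(1+3\log P-\frac1P\Big)\le\pi^2\log P,
\]
which completes the proof of Theorem \ref{th:relax}.\qed

\section{Proof of Theorem \ref{th:mf} and Proposition \ref{prop:sharp}}

\subsection{Proof of Theorem \ref{th:mf}}
We first show that, under a Poincar\'e inequality, the covariance matrix approximately solves the mean field linear response equation.

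\begin{lemma}\label{lem:response}
Let $\Sigma=\Cov[\mu_{J,h}]$. There is a diagonal matrix $D$ with diagonal entries in $(0,1]$, equal to $I$ if $h=0$, such that
\[
\|(I-DJ)\Sigma-D\|\le\varepsilon(J):=(1+2\|J\|)\,P(J)^{3/2}\,r(J).
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_{J,h}$, $P=P(J)$ and $r=r(J)$. Let $\zeta_i=h_i+(Jx)_i$ be the local field at $i$. Define
\[
d_i=\tanh'(\mu(\zeta_i)),\qquad D=\diag(d_i),\qquad e_i(z)=\tanh z-d_iz.
\]
If $h=0$, then $D=I$ by symmetry. By \eqref{eq:LPT}, $\|\Sigma\|\le P$, so $\Var\zeta_i\le Pr^2$. As $|\tanh''|\le1$, it follows that
\begin{equation}\label{eq:eprime}
\mu\big(e_i'(\zeta_i)^2\big)\le Pr^2.
\end{equation}
Given the other spins, $x_i$ has mean $\tanh\zeta_i$ and variance $\tanh'\zeta_i$. Hence $\Cov(x_i-\tanh\zeta_i,x_j)=\IND_{i=j}\,\mu(\tanh'\zeta_i)$, which can be rewritten as
\begin{equation}\label{eq:response}
\big((I-DJ)\Sigma-D\big)_{ij}=\IND_{i=j}\,\mu(e_i'(\zeta_i))+\Cov(e_i(\zeta_i),x_j).
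\end{equation}
The first matrix on the right has norm at most $\sqrt P\,r$.

For the second, take unit vectors $u,v$ and put $g=\sum_iu_ie_i(\zeta_i)$. Let $x^j$ be the configuration $x$ with the spin at $j$ flipped. By Taylor's formula,
\[
\sqrt{\Var_jg}\le\tfrac12|g(x^j)-g(x)|\le\Big|\sum_iJ_{ji}u_ie_i'(\zeta_i)\Big|+\sum_iJ_{ji}^2|u_i|.
\]
The symmetric matrix $(J_{ij}^2)$ has row sums at most $r^2$, so its norm is at most $r^2$. By \eqref{eq:P}, \eqref{eq:eprime} and the triangle inequality,
\[
\sqrt{\Var g}\le\sqrt P\,\big(\|J\|\sqrt P\,r+r^2\big)\le2P\|J\|\,r,
\]
where we used $r\le\|J\|$ and $P\ge1$. Therefore $|\Cov(g,\scalar vx)|\le2P^{3/2}\|J\|r$. This bounds the norm of the second matrix in \eqref{eq:response}.
\end{proof}

Lemma \ref{lem:upper} bounds $P$ in terms of $R$, and Lemma \ref{lem:response} bounds $R$ in terms of $P$. When $r$ is small, the two combine in a continuity argument.

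\begin{lemma}\label{lem:boot}
For $M>0$ and $\delta\in(0,1]$ there is $r_0=r_0(M,\delta)>0$ with the following property. If $\|J\|\le M$, $\lmax(J)\le1-\delta$ and $r(J)\le r_0$, then $C(J)\le e^{4M/\delta}$.
\end{lemma}

\begin{proof}
Let $t\in[0,1]$, and suppose that $R(tJ)\le2/\delta$. By \eqref{eq:Lnorm} and Lemma \ref{lem:upper}, $P(tJ)\le C(tJ)\le e^{4M/\delta}$. Hence $\varepsilon(tJ)\le(1+2M)e^{6M/\delta}r_0$.

Fix $h$ and apply Lemma \ref{lem:response} to $tJ$. Since $D^{-1}-tJ\succeq\delta I$, the matrix $N=(D^{-1}-tJ)^{-1}$ has norm at most $1/\delta$. Moreover, $(I-tDJ)^{-1}=ND^{-1}=I+tNJ$. Thus
\[
\|\Cov[\mu_{tJ,h}]-N\|\le(1+M/\delta)\,\varepsilon(tJ)\le\frac1{2\delta}
\]
if $r_0$ is small enough. We have shown that $R(tJ)\le2/\delta$ implies $R(tJ)\le3/(2\delta)$.

The function $t\mapsto R(tJ)$ is continuous, because the density of $\mu_{sJ,h}$ with respect to $\mu_{tJ,h}$ tends to $1$ as $s\to t$, uniformly in $x$ and $h$. It equals $1$ at $t=0$, and it takes no value in $(\frac3{2\delta},\frac2\delta]$. Hence $R(J)\le2/\delta$, and Lemma \ref{lem:upper} gives the claim.
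\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf}]
For a Potts interaction, $\Gamma=W\otimes I_q$ and $J^\tau=B_\tau^\top\Gamma B_\tau$ has entries $W_{ij}\scalar{v_i}{v_j}$. So the spectrum of $J^\tau$ lies in $[\lmin(W),\lmax(W)]$, and $r(J^\tau)\le r(W)$. If the same pair of colors is chosen at all sites, then $J^\tau=W$.

Assume \eqref{eq:mf}. Then $\|W_k\|$ is bounded, so $r(W_k)\to0$. For all large $k$, Lemma \ref{lem:boot} applies to every binary restriction of $\phi_k$ with the same $M$ and $\delta$. By Lemma \ref{lem:binary}, $\limsup_kC(\phi_k)<\infty$. Each $C(\phi_k)$ is finite, so the supremum is finite too.

Conversely, assume that $C(\phi_k)\le C_0$ for all $k$. Viewing $W_k$ as an Ising interaction, we have $P(W_k)\le C(W_k)\le C_0$. By Theorem \ref{th:main}, $\|W_k\|\le8C_0$, which gives the second condition in \eqref{eq:mf}. It also gives $r(W_k)\to0$, and thus $\varepsilon(W_k)\to0$. Apply Lemma \ref{lem:response} with $h=0$, and let $u$ be a unit eigenvector for $\lmax(W_k)$. Then
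\[
(1-\lmax(W_k))\scalar u{\Sigma u}\ge1-\varepsilon(W_k),\qquad0<\scalar u{\Sigma u}\le C_0.
\]
Hence $\limsup_k\lmax(W_k)\le1-1/C_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
In both cases, \eqref{eq:Lnorm} gives $\beta(1-1/n)\le L(J)\le\beta$. Also $R(J)\le n$, since a covariance matrix of $n$ spins has trace at most $n$. Write $M=\sum_ix_i$.

\begin{proof}[Proof of \textup{(a)}]
Take $h=0$, so that $\mu(x)\propto e^{\beta M^2/(2n)}$, and let $g=\IND_{M>0}$. Then $\Var g=\frac14$ and $\Var_ig\le\frac14\IND_{|M|=1}$. By \eqref{eq:P},
\[
\frac1{P(J)}\le n\,\mu(|M|=1)\le n\,2^n\exp\Big(\frac\beta{2n}-\frac{\beta n}2\Big).
\]
For $n\ge3$ and $\beta\ge8$, this gives $\log C(J)\ge\frac49\beta n-1.1\,n\ge\beta n/4$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
All implicit constants depend only on $\beta$. We first show that
\begin{equation}\label{eq:afcor}
\Cor[\mu_{J,h}]\preceq b_nI\quad\text{for all }h,\qquad\text{with }b_n=1+O(n^{-1/2}).
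\end{equation}
A much finer estimate is proved in \cite{MS}. For fixed $\beta$ there is a short argument, which starts from the same recentering.

Let $s$ solve $s=\sum_i\tanh(h_i-\beta s/n)$, and let $\rho$ be the product measure with fields $h_i-\beta s/n$. Put $\xi_i=x_i-\rho(x_i)$, $c_i=\rho(\xi_i^2)\in(0,1]$, and $Y=\sum_i\xi_i=M-s$. Then
\[
\mu:=\mu_{J,h}=\frac{w(Y)}{\rho(w(Y))}\,\rho,\qquad w(y)=e^{-\beta y^2/(2n)}.
\]
By Jensen's inequality, $\rho(w(Y))\ge e^{-\beta/2}$. Moreover, $\|w^{(k)}\|_\infty=O(n^{-k/2})$ for $k=1,2,3$. The case $k=1$ shows that the one-site marginals of $\mu$ and $\rho$ have ratio $1+O(n^{-1/2})$. So $\mu(\xi_i^2)$ and $\Var_\mu x_i$ both equal $c_i(1+O(n^{-1/2}))$.

For any function $g$, we have $\rho(\xi_ig)=c_i\,\rho(\nabla_ig)$, where $\nabla_ig=\frac12(g|_{x_i=1}-g|_{x_i=-1})$. Both $\nabla_i\nabla_jw(Y)$, for $i\ne j$, and $\nabla_iw'(Y)$ are averages of $w''$ over points within distance $4$ of $Y$. With $\theta=\rho(w''(Y))=O(1/n)$, we get
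\begin{gather*}
\rho(\xi_i\xi_jw(Y))=c_ic_j\big(\theta+O(n^{-3/2})\big),\qquad i\ne j,\\
0\ge\rho(Yw'(Y))=\sum_ic_i\big(\theta+O(n^{-3/2})\big).
\end{gather*}
The second line shows that the positive part of $\theta$ is $O(n^{-3/2})$. By the first line and the Cauchy--Schwarz inequality, for every $u\in\bbR^n$,
\begin{align*}
\sum_{i\ne j}u_iu_j\,\rho(\xi_i\xi_jw(Y))&\le\theta\Big(\sum_iu_ic_i\Big)^2-\theta\sum_iu_i^2c_i^2+O(n^{-3/2})\Big(\sum_i|u_i|c_i\Big)^2\\
&\le O(n^{-1/2})\sum_iu_i^2c_i.
\end{align*}
Since $\Var_\mu\scalar ux\le\mu(\scalar u\xi^2)$, this proves \eqref{eq:afcor}. By sending some of the fields to $\pm\infty$, we see that \eqref{eq:afcor} also holds, with the same $b_n$, after any set of spins has been fixed.

Next we use the entropic independence argument of \cite{AJKPV1}. Let $\nu$ be a probability measure with mean $m$. The variational principle gives $H(\nu\,|\,\mu)\ge\Lambda(m)-\scalar hm+\Phi(h)$. This lower bound and the sum $\sum_iH(\nu_i\,|\,\mu_i)$ over the one-site marginals are both continuous functions of $m\in[-1,1]^n$. Both vanish, with their gradients, at the mean of $\mu$. Their Hessians are $\nabla^2\Lambda$ and $\diag((1-m_i^2)^{-1})$, so \eqref{eq:hess} and \eqref{eq:afcor} give
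\[
\sum_iH(\nu_i\,|\,\mu_i)\le b_nH(\nu\,|\,\mu).
\]
Fix $f\ge0$ and put $F(A)=\mu(\Ent_Af)$, an increasing function of $A$. Apply the last inequality conditionally on the spins outside $A$. By the chain rule,
\[
\sum_{i\in A}\big[F(A)-F(A\setminus\{i\})\big]\le b_nF(A).
\]
If $F_k$ denotes the average of $F$ over the sets of size $k$, this implies $F_{k-1}\ge(1-b_n/k)F_k$. With $\ell=\lfloor n/(2\beta)\rfloor$ and $n$ large, we obtain
\begin{equation}\label{eq:Fl}
F_\ell\ge\prod_{k=\ell+1}^n\Big(1-\frac{b_n}k\Big)\Ent_\mu f=\frac{1+o(1)}{2\beta}\,\Ent_\mu f.
\end{equation}

The restriction $J_S$ of $J$ to a set $S$ of size $\ell$ has $L(J_S)\le\beta\ell/n\le1/2$. Applying \eqref{eq:CCP} conditionally on the spins outside $S$, we get
\begin{equation}\label{eq:FS}
\gamma(\alpha)F(S)\le2\sum_A\alpha_AF(A\cap S)\le2\sum_A\alpha_AF(A).
\end{equation}
Together with \eqref{eq:Fl}, this gives $C(J)\le4\beta+o(1)$. For uniform weights on single sites, the first inequality in \eqref{eq:FS} reads $F(S)\le2\sum_{i\in S}F(\{i\})$. Averaging over $S$ gives $F_\ell\le\beta^{-1}\sum_iF(\{i\})$. By \eqref{eq:Fl} and linearization, $P(J)\le2+o(1)$.
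\end{proof}

\end{document}
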